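\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\wsto}{\rightharpoonup^*}
\renewcommand{\phi}{\varphi}
\renewcommand{\subset}{\subseteq}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
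\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal control with $L^0$ constraints along curves and surfaces: maximum principle and a sharp criterion for Lipschitz graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
We study optimal control of semilinear elliptic equations in dimension $d\in\{2,3\}$, where the measure of the support of the control is bounded on infinitely many slices, curves, or surfaces. We prove a pointwise maximum principle in qualified form with multipliers. It covers positive bounds on finitely many non-atomic slicings, and uniformly positive bounds along the translates of any family of graphs with bounded and uniformly equicontinuous derivatives, for instance along all lines. Wachsmuth's maximum principle for one $L^0$ constraint is a special case. For Lipschitz graphs the principle can fail. Consider finitely many families, the $j$-th consisting of all graphs with a given slope bound over a subspace $V_j$ with values in a subspace $N_j\perp V_j$. We show that the integral form holds for all data if and only if the $N_j$ do not span $\R^d$. The pointwise form holds for all data if and only if no non-empty subfamily satisfies $\sum V_j\subset\sum N_j$. The counterexamples are linear-quadratic.

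\section{Introduction}

Let $\Omega\subset\R^d$ be open and bounded. We consider the minimization of
\begin{equation}\label{eq_J}
 J(u):=\int_\Omega L(x,y_u(x),u(x))\dx,\qquad u\in L^2(\Omega),
\end{equation}
where $y_u$ solves a semilinear elliptic equation, under constraints of the form
\begin{equation}\label{eq_con}
 \meas\{t\in V:\ u(a+\Phi(t))\ne0\}\le\sigma\quad\text{for almost all }a\in\R^d .
\end{equation}
Here $\Phi(t)=t+\gamma(t)$ parametrizes the graph of a map $\gamma:V\to V^\perp$ over a subspace $V$, and $\Phi$ ranges over a possibly infinite family. Such constraints limit how much of any line, path, or cross-section is occupied by the control. For $V=\R^d$, \eqref{eq_con} is the single constraint $\|u\|_0:=\meas\{u\ne0\}\le\sigma$.

For this single constraint, Wachsmuth \cite[Theorems 4.4 and 4.5]{W} proved Pontryagin's maximum principle in integral form, and then in pointwise form with a scalar multiplier. Building on \cite{Casas,RZ}, he replaces the optimal control by a competitor $v$ on a set $X$ that contains exactly the fraction $\rho\in(0,1)$ of both supports. Lyapunov's convexity theorem provides $X$, and would do so for finitely many constraints. For constraints along all lines no such set exists: the X-ray transform of $(\chi_X-\rho)\chi_{\{v\neq0\}}$ would vanish, which forces $v=0$.

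Among related works, \cite{IK,CW} treat an $L^0$ term in the objective, and \cite{DW} treats one $L^0$ constraint in spaces that embed compactly into $L^1$. Lyapunov's theorem was extended to certain infinite families of integrals in \cite{KR}. Arkin and Levin \cite{AL} obtained a maximum principle for integral functionals under equality constraints of marginal type, which is the closest precursor of our result for slices. The largest portion of a Lipschitz curve that can lie in a given set is the subject of the notion of width in \cite{ACP}. We are not aware of a maximum principle for constraints along all lines or along Lipschitz graphs.

We prove both forms of the maximum principle, without constraint qualification, for non-atomic slicings and for families of uniformly $C^1$ graphs with uniformly positive bounds, see Definition~\ref{def_sys} and Theorems~\ref{thm_int} and~\ref{thm_pw}. This contains the two theorems of \cite{W}. For Lipschitz graphs the answer depends on the geometry. Suppose that, for $j=1,\dots,m$, \eqref{eq_con} is imposed with bound $\sigma_j>0$ for all $\gamma:V_j\to N_j$ with $\Lip\gamma\le\kappa_j$, where $N_j\subset V_j^\perp$ is a subspace. Then the integral form holds for all data if and only if
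\begin{equation}\label{eq_I}\tag{I}
 N_1+\dots+N_m\ne\R^d,
\end{equation}
and the pointwise form with multipliers holds for all data if and only if
\begin{equation}\label{eq_P}\tag{P}
 \sum_{j\in I}V_j\not\subset\sum_{j\in I}N_j\quad\text{for every non-empty }I\subset\{1,\dots,m\},
\end{equation}
see Corollary~\ref{cor_class}. The data include the numbers $\kappa_j$ and $\sigma_j$. If $N_j=V_j^\perp$ for all $j$, both conditions read $\bigcap_jV_j\ne\{0\}$. For coercive objectives we also show that, under \eqref{eq_P}, the optimal value is locally Lipschitz continuous under scaling of the bounds. Such a result was noted as unavailable for one constraint in \cite[Section 2]{W}. We do not discuss the algorithm of \cite{W}.

Section~\ref{sec2} replaces Lyapunov's theorem by an explicit microstructure, whose phase is piecewise quadratic and therefore oscillates along every line. Section~\ref{sec3} constructs the multipliers, and Section~\ref{sec4} contains the maximum principle. In Section~\ref{sec5} we show that almost active Lipschitz constraints forbid oscillations, which gives the necessity of \eqref{eq_I} and \eqref{eq_P}.

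\paragraph{Notation}
We write $|u|_0=1$ for $u\ne0$, $|0|_0=0$, and $\supp u=\{x:u(x)\ne0\}$. Functions on $\Omega$ are represented by Borel functions and extended by zero. The convolution of $\theta$ with a standard mollifier of radius $r$ is $\theta_r$. The orthogonal projection onto a subspace $V$ is $P_V$. Subsets of $V$ are measured by the Lebesgue measure of $V$, which is the counting measure if $V=\{0\}$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and $C$ is a generic constant.

\section{Systems of $L^0$ constraints and their relaxation}\label{sec2}

In this section and the next, the dimension $d$ is arbitrary. A \emph{graph} over a subspace $V\ne\{0\}$ is a map $\Phi(t)=t+\gamma(t)$ with Lipschitz continuous $\gamma:V\to V^\perp$.

\begin{definition}\label{def_sys}
We distinguish three kinds of systems of constraints.
\begin{enumerate}
\item A \emph{slice system} is given by a Borel map $p:\Omega\to\R^k$ and a bounded Borel function $\sigma:\R^k\to(0,\infty)$. Let $\nu$ be the image of Lebesgue measure under $p$, and let $\nu_z$ be the conditional probability measures on the slices $p^{-1}(z)$. We require that $\nu$-almost all $\nu_z$ have no atoms. The constraint is $\nu_z(\supp u)\le\sigma(z)$ for $\nu$-almost all $z$.
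\item A \emph{smooth system} consists of the constraints \eqref{eq_con} for a family of pairs $(\Phi,\sigma)$ with $\inf\sigma>0$. The $\Phi$ are $C^1$ graphs, over subspaces that may vary, whose derivatives have a common bound and a common modulus of continuity.
\item The \emph{Lipschitz system} $(V,N,\kappa,\sigma)$, with a subspace $N\subset V^\perp$ and $\kappa,\sigma>0$, consists of the constraints \eqref{eq_con} for all $\gamma:V\to N$ with $\Lip\gamma\le\kappa$.
\end{enumerate}
\end{definition}

The constraint of \cite{W} is a slice system with constant $p$. Coordinate projections $p$ with $k<d$ give bounds that may vary from slice to slice. The family of all lines, or of all planes, with a fixed bound is a smooth system.

\begin{assumption}\label{ass1}
Finitely many systems are imposed simultaneously. The Lipschitz systems among them are $(V_j,N_j,\kappa_j,\sigma_j)$, $j=1,\dots,m$.
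\end{assumption}

This assumption is in force throughout. We allow $m=0$, in which case \eqref{eq_P} is true. Let $\cU\subset L^2(\Omega)$ be the set of feasible controls. We call $F\subset\Omega$ feasible if $\chi_F\in\cU$. Measurable subsets of feasible sets are feasible.

\begin{lemma}\label{lem_tube}
Let $\Phi$ be a graph over $V$, and let $\theta:\Omega\to[0,1]$ be measurable. The following are equivalent:
\begin{enumerate}
\item[(a)] $\int_V\theta(a+\Phi(t))\dd t\le\sigma$ for almost all $a\in\R^d$;
\item[(b)] $\int_V\theta_r(a+\Phi(t))\dd t\le\sigma$ for all $a\in\R^d$ and $r>0$;
\item[(c)] $\int_T\theta\dx\le\sigma\meas(B)$ for all tubes $T=a+\Phi(V)+B$, where $a\in\R^d$ and $B$ is a ball in $V^\perp$.
\end{enumerate}
\end{lemma}
\begin{proof}
Convolution in $a$ shows that (a) implies (b). The map $(t,s)\mapsto a+\Phi(t)+s$ from $V\times V^\perp$ to $\R^d$ preserves measure. Hence (c) follows from (b) by integrating over $B$ and letting $r\to0$. Lebesgue differentiation in $V^\perp$ and Fubini's theorem lead from (c) to (a).
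\end{proof}

Thus $\cU$ is described by \emph{elementary constraints} $\|\chi_Tu\|_0\le\tau$ with $\tau>0$. Here either $T$ is a tube and $\tau=\sigma\meas(B)$, or $T=p^{-1}(Z)$ with $\nu(Z)>0$ and $\tau=\int_Z\sigma\dd\nu$. By Fatou's lemma, $\cU$ is closed in $L^2(\Omega)$. We set
\begin{align*}
 \cR&:=\Big\{\theta\in L^\infty(\Omega):\ 0\le\theta\le1,\ \int_T\theta\dx\le\tau\text{ for all elementary }(T,\tau)\Big\},\\
 \cK&:=\text{weak-$*$ closure of }\{\chi_F:\ F\text{ feasible}\}\text{ in }L^\infty(\Omega).
\end{align*}
Then $\cK\subset\cR$, and the weak-$*$ topology is metrizable on $\cR$. Our aim is to prove $\cK=\cR$ under \eqref{eq_P}. That condition enters through the next lemma only.

\begin{lemma}\label{lem_dir}
Suppose \eqref{eq_P}. For each $\alpha>0$ there is $b\in\R^d$ with $|P_{N_j}b|<\alpha|P_{V_j}b|$ for $j=1,\dots,m$.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. By \eqref{eq_P} there is $b'\perp N_1+\dots+N_m$ that is not orthogonal to every $V_j$. The indices with $P_{V_j}b'=0$ form a smaller family that satisfies \eqref{eq_P}. Let $b''$ be a vector for this family, and put $b=b'+sb''$ with $s>0$. The inequality holds for the indices of the smaller family for all $s$, and for the other indices if $s$ is small.
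\end{proof}

For $M\ge1$, $b\in\R^d$, $\eps>0$, and $\xi\in[0,1]^d$, we define the phase
\begin{equation}\label{eq_phase}
 \omega(x):=M\dist(x/\eps,\Z^d)^2+(b+\xi)\cdot x/\eps .
\end{equation}
The first term takes care of the smooth systems, $b$ of the Lipschitz systems, and $\xi$ of the slices. We write $\mathbb E$ for the average over $\xi$. For $G\in C_c(\R^d\times\R/\Z)$ we put
\[
 G^\omega(x):=G(x,\omega(x)),\qquad \bar G(x):=\int_0^1G(x,s)\dd s .
\]

\begin{lemma}\label{lem_equi}
Let $G\in C_c(\R^d\times\R/\Z)$.
\begin{enumerate}
\item[(a)] Let $\mu$ be a finite Borel measure on $\R^d$ without atoms. For fixed $M$ and $b$, we have $\mathbb E\,|\int(G^\omega-\bar G)\dd\mu|\to0$ as $\eps\to0$.
\item[(b)] Suppose \eqref{eq_P}, and let $\delta>0$. There are $M$, $b$, and $\eps_0>0$ such that
\[
 \Big|\int_V(G^\omega-\bar G)(a+\Phi(t))\dd t\Big|\le\delta
\]
for all $\eps<\eps_0$, all $\xi$ and $a$, and all graphs $\Phi$ of the given systems.
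\end{enumerate}
\end{lemma}
\begin{proof}
The function $G$ is a uniform limit of finite sums of terms $w(x)e^{2\pi i\ell s}$, $\ell\in\Z$, with smooth $w$ supported in a fixed ball. Put $\Psi=a+\Phi$. Since $P_V\Psi(t)=P_Va+t$, the set of $t$ for which $\Psi(t)$ lies in this ball has uniformly bounded diameter. Terms with $\ell=0$ do not contribute to $G^\omega-\bar G$. So it suffices to treat finitely many terms with $\ell\ne0$.

(a) As in Wiener's lemma on Fourier transforms of measures, we expand the square:
\[
 \mathbb E\Big|\int we^{2\pi i\ell\omega}\dd\mu\Big|^2\le \sup|w|^2\iint\big|\mathbb E\,e^{2\pi i\ell\xi\cdot(x-x')/\eps}\big|\dd\mu(x)\dd\mu(x').
\]
The integrand is bounded and tends to zero for $x\ne x'$. The diagonal is a null set for $\mu\otimes\mu$, so dominated convergence applies.

(b) We have to estimate $Q:=\int_Vw(\Psi)e^{2\pi i\ell\omega(\Psi)}\dd t$.

Let $\Phi$ belong to a smooth system. Fix a unit vector $e\in V$, integrate first along lines parallel to $e$, and cut these into segments of length $\eps$. On each segment,
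\[
 \Psi(t_0+\eps se)=x_0+\eps sv+o(\eps),\qquad s\in[0,1],
\]
where $x_0=\Psi(t_0)$, $v=\partial_e\Psi(t_0)$, and $1\le|v|\le C$. The remainder is uniform because of the common modulus of continuity. Since $\Lip\omega\le C(M,b)/\eps$, the integral over the segment equals
\[
 \eps\,w(x_0)\int_0^1e^{2\pi i\ell\omega(x_0+\eps sv)}\dd s+o(\eps).
\]
Now $\dist(x,\Z^d)^2=\sum_i\dist(x_i,\Z)^2$. Hence $s\mapsto\omega(x_0+\eps sv)$ is piecewise quadratic, with at most $d(|v|+1)$ break points and second derivative $2M|v|^2\ge2M$. Van der Corput's lemma \cite[Chapter VIII, \S1.2]{Stein} states that $|\int e^{ih}|\le8(\min|h''|)^{-1/2}$ on any interval. Applying it to each piece and summing over the segments, we get
\[
 |Q|\le CM^{-1/2}+o(1)\quad\text{as }\eps\to0,
\]
uniformly in $\Phi,a,\xi$, with $C$ independent of $M$ and $b$. We now fix $M$ large.

Next, let $\Phi$ belong to a Lipschitz system $(V,N,\kappa,\sigma)$. Take $b$ from Lemma~\ref{lem_dir}, and put $e=P_Vb/|P_Vb|$. We have $\partial_e(b\cdot\Psi)=|P_Vb|+P_Nb\cdot\partial_e\gamma$. Therefore, almost everywhere,
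\[
 \Big|\frac{\eps\,\partial_e(\omega\circ\Psi)}{|P_Vb|}-1\Big|\le\alpha\kappa+\frac{(M+1)\sqrt d\,(1+\kappa)}{|P_Vb|}=:\alpha'.
\]
It follows that $Q$ differs by at most $C\alpha'$ from
\[
 \frac{\eps}{2\pi i\ell|P_Vb|}\int_Vw(\Psi)\,\partial_e\big(e^{2\pi i\ell\omega(\Psi)}\big)\dd t .
\]
Integration by parts shows that this is $O(\eps)$ uniformly, because the functions $w\circ\Psi$ are uniformly Lipschitz. We make $\alpha'$ small for all $m$ systems by choosing $\alpha$ small and then replacing $b$ by a large multiple. Finally, we choose $\eps_0$.
\end{proof}

\begin{theorem}\label{thm_dense}
If \eqref{eq_P} holds, then $\cK=\cR$.
\end{theorem}
\begin{proof}
Let $\theta\in\cR$ and $\eta,r,\beta\in(0,1)$. Put $\vartheta=(1-\eta)\theta_r$ and
\[
 G_k(x,s):=\min\big\{1,\ \beta^{-1}\big(\vartheta(x)-k\beta-2\dist(s,\Z)\big)^+\big\},\qquad k=0,1 .
\]
Since $2\dist(s,\Z)$ is uniformly distributed on $[0,1]$, we have $\vartheta-2\beta\le\bar G_k\le\vartheta$. The set $X:=\{x\in\Omega:G_0^\omega(x)=1\}$ satisfies
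\begin{equation}\label{eq_sand}
 G_1^\omega\le\chi_X\le G_0^\omega\quad\text{on }\Omega .
\end{equation}
We apply Lemma~\ref{lem_equi}(b) to $G_0$, with $\delta>0$ such that $\delta\le\eta\sigma$ for all bounds $\sigma$ of the smooth and Lipschitz systems. This fixes $M$ and $b$. With Lemma~\ref{lem_tube}(b), we obtain for small $\eps$ and all $\xi$ and $a$
\[
 \int_V\chi_X(a+\Phi(t))\dd t\le(1-\eta)\sigma+\delta\le\sigma .
\]
So $X$ satisfies all constraints along graphs.

For each slice system, we remove from $X$ all slices $p^{-1}(z)$ with $\nu_z(X)>\sigma(z)$. The remaining set $F$ is feasible. Suppose that $\nu_z$ has no atoms and $\int\vartheta\dd\nu_z<\sigma(z)$. By \eqref{eq_sand} and Lemma~\ref{lem_equi}(a), the measure of the set of $\xi$ for which this slice is removed tends to zero with $\eps$. Moreover, $\int\vartheta\dd\nu_z\le(1-\eta)\sigma(z)+\int|\theta_r-\theta|\dd\nu_z$ for $\nu$-almost all $z$. Hence
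\[
 \limsup_{\eps\to0}\mathbb E\meas(X\setminus F)\le\sum\nu\Big\{z:\int|\theta_r-\theta|\dd\nu_z\ge\eta\sigma(z)\Big\}=:\Delta(\eta,r),
\]
where the sum runs over the slice systems. Since $\iint|\theta_r-\theta|\dd\nu_z\dd\nu=\|\theta_r-\theta\|_1$ and $\sigma>0$, we have $\Delta(\eta,r)\to0$ as $r\to0$.

Let $w:\R^d\to[0,1]$ be continuous. By \eqref{eq_sand} and Lemma~\ref{lem_equi}(a), applied to $wG_k$ and Lebesgue measure on $\Omega$,
\[
 \limsup_{\eps\to0}\mathbb E\Big|\int_\Omega(\chi_F-\theta)w\dx\Big|\le\Delta(\eta,r)+(2\beta+\eta)\meas(\Omega)+\|\theta_r-\theta\|_1 .
\]
The right-hand side is as small as we wish if first $\eta,\beta$ and then $r$ are small. Summing over any finite number of functions $w$, we find $\eps$ and $\xi$ for which all these integrals are small. Thus $\theta\in\cK$.
\end{proof}

The integral form of the maximum principle needs less than $\cK=\cR$, namely
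\begin{equation}\label{eq_mix}
 (1-\rho)\chi_{F_0}+\rho\chi_{F_1}\in\cK\quad\text{for all feasible }F_0,F_1\text{ and all }\rho\in(0,1).
\end{equation}

\begin{theorem}\label{thm_mix}
If all systems are Lipschitz systems and \eqref{eq_I} holds, then \eqref{eq_mix} holds.
\end{theorem}
\begin{proof}
Let $b\ne0$ be orthogonal to all $N_j$, and let $\eta\in(0,1)$. For $i=0,1$ put $g_i=(\chi_{F_i})_r$ and $F_i'=F_i\cap\{g_i\ge1-\eta\}$. Then $\meas(F_i\setminus F_i')\to0$ as $r\to0$. Take disjoint arcs $I_0,I_1\subset\R/\Z$ of lengths $(1-\eta)^2(1-\rho)$ and $(1-\eta)^2\rho$, and set
\[
 F:=\bigcup_{i=0,1}\{x\in F_i':\ b\cdot x/\eps\in I_i\}.
\]
Let $\Psi=a+\Phi$ with $\Phi$ from the $j$-th system. Then $b\cdot\Psi(t)=b\cdot a+b\cdot t$. If $b\perp V_j$, this is constant. So $F\cap\Psi(V_j)$ lies in one of the sets $F_0,F_1$, and the constraint holds for almost all $a$. Otherwise,
\[
 \int_{V_j}\chi_F(\Psi)\dd t\le\frac1{1-\eta}\sum_{i=0,1}\int_{V_j}g_i(\Psi)\,\chi_{I_i}\Big(\frac{b\cdot a+b\cdot t}\eps\Big)\dd t\le(1-\eta)\sigma_j+O(\eps).
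\]
Here we replaced the periodic factor by its mean and used Lemma~\ref{lem_tube}(b). The error is uniform, since the functions $g_i\circ\Psi$ are uniformly Lipschitz and their supports have uniformly bounded diameter. Hence $F$ is feasible for small $\eps$. Letting $\eps\to0$, we get $(1-\eta)^2((1-\rho)\chi_{F_0'}+\rho\chi_{F_1'})\in\cK$. Now let $r\to0$, and then $\eta\to0$.
\end{proof}

\section{Multipliers for integral functionals}\label{sec3}

For one constraint, the multiplier is a number, which is found in \cite{W} by ordering level sets. In our situation it is a function, the local price for using the control, and we obtain it by duality.

\begin{definition}\label{def_price}
A \emph{price} $\psi:\Omega\to[0,\infty)$ and its \emph{cost} $\Lambda<\infty$ are defined as follows.
\begin{enumerate}
\item For a slice system, $\psi=\lambda\circ p$ with a Borel function $\lambda\ge0$, and $\Lambda=\int\lambda\sigma\dd\nu$.
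\item For a smooth or Lipschitz system, let $\cM$ be the weak-$*$ closure in $C_0(\Omega)^*$ of its normalized surface measures $w\mapsto\sigma^{-1}\int_Vw(a+\Phi(t))\dd t$, $a\in\R^d$. Given a finite Borel measure $\lambda\ge0$ on $\cM$, the price $\psi$ is the density of the absolutely continuous part of $\Pi:=\int_\cM\mu\dd\lambda(\mu)$, and $\Lambda=\lambda(\cM)$.
\item For several systems, prices and costs are added.
\end{enumerate}
\end{definition}

The set $\cM$ is bounded, hence compact and metrizable. For each elementary constraint $(T,\tau)$, the function $\chi_T$ is a price with cost $\tau$. For $T=p^{-1}(Z)$ take $\lambda=\chi_Z$. For a tube, superpose the graphs $a+s+\Phi$, $s\in B$, with weight $\sigma\dd s$, which gives $\Pi=\chi_T\dx$.

\begin{lemma}\label{lem_price}
\begin{enumerate}
\item[(a)] If $\psi$ is a price with cost $\Lambda$, then $\int_\Omega\psi\theta\dx\le\Lambda$ for all $\theta\in\cR$.
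\item[(b)] Let $\psi_k$ be finite non-negative combinations of the functions $\chi_T$ of one system, with costs $\Lambda_k\to\Lambda_\infty<\infty$. Then there is a price $\psi\ge\liminf_k\psi_k$ with cost at most $\Lambda_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a slice system, $\int\psi\theta\dx=\int\lambda(z)\int\theta\dd\nu_z\dd\nu\le\Lambda$. For the other systems, Lemma~\ref{lem_tube}(b) gives $\int w\theta_r\dd\mu\le1$ for all $\mu\in\cM$ and all $w\in C_c(\Omega)$ with $0\le w\le1$. Hence $\int_\Omega\theta_r\psi\dx\le\int_\Omega\theta_r\dd\Pi\le\Lambda$. Let $r\to0$ and use Fatou's lemma.

(b) For a slice system, write $\psi_k=\lambda_k\circ p$ and take $\lambda=\liminf_k\lambda_k$. Fatou's lemma bounds the cost, and $\lambda$ is finite almost everywhere because $\sigma>0$. For the other systems, $\psi_k\dx=\int_\cM\mu\dd\lambda_k$ with $\lambda_k(\cM)=\Lambda_k$. A subsequence of $(\lambda_k)$ converges weakly-$*$ to a measure $\lambda$ of mass $\Lambda_\infty$. Fatou's lemma gives $\int w\liminf_k\psi_k\dx\le\int w\dd\Pi$ for $0\le w\in C_c(\Omega)$. So the density of the absolutely continuous part of $\Pi$ is at least $\liminf_k\psi_k$.
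\end{proof}

The dual functional in the next proof is familiar from capacity constrained transport \cite{KMS}.

\begin{theorem}\label{thm_mult}
Suppose \eqref{eq_P}. Let $g:\Omega\times\R\to\R$ be a Carath\'eodory function such that $g(\cdot,v)$ is integrable for all $v\in L^2(\Omega)$. Let $\bar u$ minimize $\int_\Omega g(x,u(x))\dx$ over $\cU$. Then there is a price $\psi$ with cost $\Lambda=\int_{\supp\bar u}\psi\dx$ such that
\[
 \bar u(x)\in\argmin_{u\in\R}\ g(x,u)+\psi(x)|u|_0\quad\text{for almost all }x\in\Omega .
\]
\end{theorem}
\begin{proof}
Let $q_1=0,q_2,\dots$ enumerate $\mathbb Q$, and put
\[
 c_k:=\max_{i\le k}\big(g(\cdot,0)-g(\cdot,q_i)\big),\qquad W:=\int_\Omega g(x,0)-g(x,\bar u)\dx .
\]
The $c_k\ge0$ are integrable and increase to $c:=g(\cdot,0)-\inf_ug(\cdot,u)$. We have $c_k=g(\cdot,0)-g(\cdot,v_k)$ for a simple function $v_k$. Comparing $\bar u$ with $\chi_Fv_k$ gives $\int_Fc_k\dx\le W$ for all feasible $F$. By Theorem~\ref{thm_dense}, $\int c_k\theta\dx\le W$ for all $\theta\in\cR$.

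The weak-$*$ compact set $\{0\le\theta\le1:\int c_k\theta\dx\ge W+1/k\}$ does not meet $\cR$. Hence finitely many elementary constraints $(T_i,\tau_i)$ already exclude it. We maximize $\int c_k\theta\dx$ over $0\le\theta\le1$ under these constraints. Since $\theta=0$ is a Slater point, Lagrange duality gives numbers $\lambda_i\ge0$ such that $\psi_k=\sum\lambda_i\chi_{T_i}$ and $\Lambda_k=\sum\lambda_i\tau_i$ satisfy
\begin{equation}\label{eq_dual}
 \Lambda_k+\int_\Omega(c_k-\psi_k)^+\dx\le W+1/k .
\end{equation}
As $(c_k)$ increases, \eqref{eq_dual} remains true if $(\psi_k,\Lambda_k)$ is replaced by a convex combination of the pairs with index at least $k$. Every sequence of non-negative measurable functions has such convex combinations that converge almost everywhere in $[0,\infty]$, see \cite[Lemma A1.1]{DS}. We apply this successively to the parts of $\psi_k$ that belong to the individual systems. Then we pass to a subsequence along which the costs of these parts converge. Lemma~\ref{lem_price}(b) yields a price $\psi\ge\lim\psi_k$ with cost $\Lambda\le\lim\Lambda_k$.

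By \eqref{eq_dual} and Fatou's lemma, $\Lambda+\int(c_l-\psi)^+\dx\le W$ for each $l$. By monotone convergence, the same holds for $c$. With $\bar F=\supp\bar u$ and Lemma~\ref{lem_price}(a), we find
\[
 W\le\int_{\bar F}c\dx\le\int_{\bar F}\psi\dx+\int_{\bar F}(c-\psi)^+\dx\le\Lambda+\int_\Omega(c-\psi)^+\dx\le W .
\]
So equality holds throughout. This means that $\int_{\bar F}\psi\dx=\Lambda$, that $g(\cdot,\bar u)=\inf_ug(\cdot,u)$ and $c\ge\psi$ almost everywhere on $\bar F$, and that $c\le\psi$ almost everywhere outside $\bar F$. These relations give the claim.
\end{proof}

\section{Maximum principle for a semilinear elliptic equation}\label{sec4}

We now minimize \eqref{eq_J} over $\cU$, where $y_u\in H_0^1(\Omega)\cap L^\infty(\Omega)$ is the weak solution of
\begin{equation}\label{eq_state}
 Ay=f(\cdot,y,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
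The hypotheses are those of \cite{W}, except that we need neither a Lipschitz boundary nor continuous coefficients.

\begin{assumption}\label{ass2}
\begin{enumerate}
\item We have $d\in\{2,3\}$, and $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with $a_{ij}\in L^\infty(\Omega)$.
\item The Carath\'eodory functions $f,L:\Omega\times\R^2\to\R$ are of class $C^1$ in $y$, and $f_y\le0$. For each $M>0$ there are $a_M\in L^1(\Omega)$, $b_M\ge0$, and $c_M\in L^2(\Omega)$ such that, for $|y|\le M$,
\[
 |L|+|L_y|\le a_M(x)+b_M|u|^2,\qquad |f|+|f_y|\le c_M(x)+b_M|u| .
\]
\end{enumerate}
\end{assumption}

This assumption holds from now on. Let $S:L^2(\Omega)\to H^1_0(\Omega)$ be the inverse of $A$. For $q\in(d,6)$, this inverse is bounded from $W^{-1,q}(\Omega)$ to $L^\infty(\Omega)$ by \cite{Stamp}, and $L^2(\Omega)$ embeds compactly into $W^{-1,q}(\Omega)$. Hence $S$ is compact from $L^2(\Omega)$ to $L^\infty(\Omega)$. The Hamiltonian is
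\[
 H(x,y,u,\phi):=L(x,y,u)+\phi f(x,y,u).
\]

\begin{lemma}\label{lem_state}
Equation \eqref{eq_state} is uniquely solvable for each $u\in L^2(\Omega)$. For $u,\bar u\in L^2(\Omega)$ and $\bar y=y_{\bar u}$ we have
\begin{equation}\label{eq_est}
 \|y_u\|_\infty\le2\|Sf(\cdot,0,u)\|_\infty,\qquad\|y_u-\bar y\|_\infty\le2\|S(f(\cdot,\bar y,u)-f(\cdot,\bar y,\bar u))\|_\infty .
\end{equation}
The adjoint equation $A^*\bar\phi=H_y(\cdot,\bar y,\bar u,\bar\phi)$ has a unique solution $\bar\phi\in L^2(\Omega)$ in the sense
\begin{equation}\label{eq_adj}
 \int_\Omega\bar\phi h\dx=\int_\Omega H_y(x,\bar y,\bar u,\bar\phi)\,Sh\dx\qquad\forall h\in L^2(\Omega).
\end{equation}
\end{lemma}
\begin{proof}
Let $z\in L^\infty(\Omega)$ satisfy $z=S(h-az)$ with $h,a\in L^2(\Omega)$ and $a\ge0$. Put $k=\|Sh\|_\infty$ and $w=z-Sh$. Then $Aw=-az$, and $z>0$ where $w>k$. Testing with $(w-k)^+$ gives $w\le k$. Similarly $w\ge-k$, so $\|z\|_\infty\le2\|Sh\|_\infty$.

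Since $f_y\le0$, this bound applies to the solutions of $y=tSf(\cdot,y,u)$, $t\in[0,1]$, and to differences of states. It gives existence by the Leray--Schauder theorem, uniqueness, and \eqref{eq_est}. It also shows that the operator $h\mapsto h-f_y(\cdot,\bar y,\bar u)Sh$ is injective on $L^2(\Omega)$. Being a compact perturbation of the identity, this operator and its adjoint are invertible. Hence \eqref{eq_adj} is uniquely solvable.
\end{proof}

Given $\bar u$, we abbreviate $f[u]:=f(\cdot,\bar y,u)$ and $H[u]:=H(\cdot,\bar y,u,\bar\phi)$. The following is a version of the usual expansion for spike variations, compare \cite{Casas}.

\begin{lemma}\label{lem_exp}
Let $w\in L^2(\Omega)$ with $|\bar u|\le w$, and let $\eps>0$. There is $\delta>0$ such that
\[
 J(u)-J(\bar u)\le\int_\Omega H[u]-H[\bar u]\dx+\eps\|S(f[u]-f[\bar u])\|_\infty
\]
whenever $|u|\le w$ and $\meas\{u\ne\bar u\}<\delta$.
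\end{lemma}
\begin{proof}
Put $z=y_u-\bar y$. Using \eqref{eq_adj} with $h=f(\cdot,y_u,u)-f[\bar u]$, we obtain
\[
 J(u)-J(\bar u)=\int_\Omega H[u]-H[\bar u]+R_uz\dx,
\]
where $R_u:=\int_0^1H_y(\cdot,\bar y+tz,u,\bar\phi)\dd t-H_y(\cdot,\bar y,\bar u,\bar\phi)$. By \eqref{eq_est} it suffices to show that $\|R_{u_n}\|_1\to0$ if $|u_n|\le w$ and $\meas\{u_n\ne\bar u\}\to0$. For such a sequence $f[u_n]\to f[\bar u]$ in $L^2(\Omega)$, so $y_{u_n}\to\bar y$ in $L^\infty(\Omega)$. Since $H_y$ is continuous in $y$, it follows that $R_{u_n}\to0$ in measure. Assumption~\ref{ass2} provides an integrable majorant.
\end{proof}

Local solutions are understood in the sense of $L^2(\Omega)$. We begin with the integral form.

\begin{theorem}\label{thm_int}
Suppose that \eqref{eq_P} holds, or that all systems are Lipschitz systems and \eqref{eq_I} holds. Let $\bar u$ be a local minimizer of $J$ on $\cU$, with state $\bar y$ and adjoint state $\bar\phi$. Then
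\begin{equation}\label{eq_int}
 \int_\Omega H(x,\bar y,\bar u,\bar\phi)\dx\le\int_\Omega H(x,\bar y,v,\bar\phi)\dx\qquad\forall v\in\cU .
\end{equation}
\end{theorem}
\begin{proof}
Let $\bar F=\supp\bar u$, $F=\supp v$, and $\rho\in(0,1)$. By Theorem~\ref{thm_dense} or~\ref{thm_mix}, there are feasible sets $F_n$ with $\chi_{F_n}\wsto(1-\rho)\chi_{\bar F}+\rho\chi_F$. Let $X_n$ coincide with $F_n$ on $F\setminus\bar F$, with the complement of $F_n$ on $\bar F\setminus F$, and with $\{x:nx_1\in[0,\rho)+\Z\}$ on the rest of $\Omega$. Then $\chi_{X_n}\wsto\rho$. The controls
\[
 u_n:=\chi_{F_n}\big(\bar u+\chi_{X_n}(v-\bar u)\big)
\]
are feasible and bounded by $w:=|\bar u|+|v|$. The factor $\chi_{F_n}$ has an effect only on $(\bar F\cap F)\setminus F_n$, and the measure of this set tends to zero. Consequently,
\begin{gather*}
 \limsup_n\meas\{u_n\ne\bar u\}\le\rho\meas(\Omega),\qquad\|u_n-\bar u\|_2^2\to\rho\|v-\bar u\|_2^2,\\
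 \int_\Omega H[u_n]-H[\bar u]\dx\to\rho\int_\Omega H[v]-H[\bar u]\dx,
\end{gather*}
and $f[u_n]-f[\bar u]\rightharpoonup\rho(f[v]-f[\bar u])$ in $L^2(\Omega)$.

Given $\eps>0$, choose $\rho$ so small that local optimality and Lemma~\ref{lem_exp} apply to $u_n$ for all large $n$. Since $S$ is compact, we can let $n\to\infty$ and divide by $\rho$:
\[
 0\le\int_\Omega H[v]-H[\bar u]\dx+\eps\|S(f[v]-f[\bar u])\|_\infty .
\]
As $\eps$ was arbitrary, \eqref{eq_int} follows.
\end{proof}

\begin{theorem}\label{thm_pw}
Suppose \eqref{eq_P}, which is no restriction if there is at most one Lipschitz system. Let $\bar u$ be a local minimizer of $J$ on $\cU$, with state $\bar y$ and adjoint state $\bar\phi$. Then there is a price $\psi$ with cost $\Lambda$ such that
\begin{equation}\label{eq_pw}
\begin{gathered}
 \bar u(x)\in\argmin_{u\in\R}\ H(x,\bar y(x),u,\bar\phi(x))+\psi(x)|u|_0\quad\text{for almost all }x\in\Omega,\\
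 \int_{\supp\bar u}\psi\dx=\Lambda .
\end{gathered}
\end{equation}
The complementarity condition in the second line holds for each system separately. For a slice system it is equivalent to
\[
 \lambda(z)\big(\nu_z(\supp\bar u)-\sigma(z)\big)=0\quad\text{for $\nu$-almost all }z .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm_int}, we can apply Theorem~\ref{thm_mult} to $g(x,u)=H(x,\bar y(x),u,\bar\phi(x))$. This gives \eqref{eq_pw}. For each system, Lemma~\ref{lem_price}(a) bounds the integral of its price over $\supp\bar u$ by its cost. The sum of these inequalities is an equality, hence so is each of them. For a slice system, the equality reads $\int\lambda(z)(\sigma(z)-\nu_z(\supp\bar u))\dd\nu=0$, and the integrand is non-negative.
\end{proof}

For one slice system with constant $p$, the price is a number $\lambda\ge0$, and we recover \cite[Theorem 4.5]{W} with $s=-\lambda$. Theorem~\ref{thm_dense} also gives the stability of the optimal value.

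\begin{corollary}
Suppose \eqref{eq_P} and $L(x,y,u)\ge\alpha u^2-a(x)$ with $\alpha>0$ and $a\in L^1(\Omega)$. Let $\mathcal V(t)$ be the infimum of $J$ when all bounds $\sigma$ are multiplied by $t>0$. Then there is $C$, independent of the constraints, such that
\[
 0\le\mathcal V(t')-\mathcal V(t)\le C(1-t'/t)\qquad\text{for }0<t'<t .
\]
\end{corollary}
\begin{proof}
The first inequality is clear. Let $u$ be feasible for $t$ with $J(u)\le J(0)$, so that $\|u\|_2\le C$. Put $\rho=1-t'/t$. Theorem~\ref{thm_dense} gives sets $F_n$, feasible for $t'$, with $\chi_{F_n}\wsto(1-\rho)|u|_0$. By \eqref{eq_est}, the states of $u$ and of $u_n=\chi_{F_n}u$ are bounded by $C$. Moreover,
\[
 f(\cdot,y_u,u_n)-f(\cdot,y_u,u)\rightharpoonup\rho\big(f(\cdot,y_u,0)-f(\cdot,y_u,u)\big)\quad\text{in }L^2(\Omega),
\]
so \eqref{eq_est} gives $\limsup_n\|y_{u_n}-y_u\|_\infty\le C\rho$. Therefore
\[
 \mathcal V(t')-J(u)\le\limsup_nJ(u_n)-J(u)\le C\rho+\rho\int_\Omega L(x,y_u,0)-L(x,y_u,u)\dx\le C\rho .
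\]
Taking the infimum over $u$ finishes the proof.
\end{proof}

\section{Necessity of the geometric conditions}\label{sec5}

In this section all systems are Lipschitz systems. Suppose that a non-empty index set $I$ violates \eqref{eq_P}, that is,
\begin{equation}\label{eq_E}
 V_j\subset E:=\sum_{i\in I}N_i\qquad\text{for all }j\in I .
\end{equation}
Let $B$ and $B'$ be the open balls of radius $\delta$ around $0$ in $E$ and in $E^\perp$. For $j\in I$ we define
\[
 B_j:=B\cap V_j^\perp,\qquad Z_j:=V_j+B_j+B',\qquad\tau_j:=\sigma_j\meas(B_j)\meas(B'),
\]
where $B_j$ is measured in $E\cap V_j^\perp$. Feasible sets satisfy $\meas(F\cap Z_j)\le\tau_j$. Let $\alpha_F(z)$ be the mean value of $\chi_F$ on $B+z$.

If these inequalities are almost sharp, then most of the balls $B+z$ are almost full or almost empty, as we show next. This effect is in the spirit of compensated compactness \cite{Tartar}.

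\begin{lemma}\label{lem_rigid}
Suppose \eqref{eq_E}. There is $C>0$ such that, for all feasible $F$,
\[
 \int_{B'}\alpha_F(z)(1-\alpha_F(z))\dd z\le C\sum_{j\in I}\big(\tau_j-\meas(F\cap Z_j)\big).
\]
\end{lemma}
\begin{proof}
Fix $r>0$ and $z\in B'$, and put $g(x)=(\chi_F)_r(x+z)$ for $x\in E$. Let $Y_j=V_j+B_j\supseteq B$ and
\[
 \Delta_j:=\sigma_j\meas(B_j)-\int_{Y_j}g\dx\ge0,\qquad\Delta:=\sum_{j\in I}\Delta_j .
\]
Let $e\in N_j$ be a unit vector, and let $h:E\to\R$ vanish outside $B$ with $\Lip h\le\kappa_j/(1+\kappa_j)$. Then $\Theta(x)=x+h(x)e$ is a bi-Lipschitz bijection of $E$. It is the identity outside $B$, so it maps $Y_j$ onto itself. We have $\Theta^{-1}(x)=x-h(\Theta^{-1}(x))e$ and $\Lip(h\circ\Theta^{-1})\le\kappa_j$. Hence, for each $s\in B_j$, the map $t\mapsto\Theta^{-1}(t+s)+z$ is a translate of a graph of the $j$-th system. Lemma~\ref{lem_tube}(b) and a change of variables give
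\[
 \sigma_j\meas(B_j)\ge\int_{Y_j}g\circ\Theta^{-1}\dx=\int_{Y_j}g\,(1+\partial_eh)\dx .
\]
Thus $\int_Bg\,\partial_eh\dx\le\Delta_j$, and the same holds for $-h$. Since the $N_j$ span $E$, we conclude that
\begin{equation}\label{eq_lip}
 \Big|\int_Bg\nabla h\dx\Big|\le C\Delta\Lip h\quad\text{for all Lipschitz $h$ that vanish outside }B .
\end{equation}

Now let $h\in H_0^1(B)$ with $\|\nabla h\|_{L^2(B)}\le1$, and let $M>0$. Lipschitz truncation \cite[Section 2]{DMS} provides $h_M$, vanishing outside $B$, with $\Lip h_M\le CM$ and $\meas\{h_M\ne h\}\le CM^{-2}$. It follows that $\|\nabla(h-h_M)\|_{L^1(B)}\le C/M$. Using \eqref{eq_lip} and $0\le g\le1$, we obtain $|\int_Bg\nabla h\dx|\le C(\Delta M+1/M)$. Optimizing in $M$ yields $\|\nabla g\|_{H^{-1}(B)}^2\le C\Delta$.

Let $g_B$ be the mean of $g$ on $B$. Ne\v cas' inequality \cite[Chapter I, \S2]{GR} states that $\|g-g_B\|_{L^2(B)}\le C\|\nabla g\|_{H^{-1}(B)}$. Therefore $\int_B(g-g_B)^2\dx\le C\Delta$, with $C$ independent of $F$, $r$, and $z$. We integrate over $z\in B'$ and let $r\to0$. The claim follows because the variance of $\chi_F$ on $B+z$ is $\alpha_F(z)(1-\alpha_F(z))$.
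\end{proof}

To use this estimate, we need a body whose sections parallel to $V_j$ near the origin are as large as its projection onto $V_j$, for all $j$ at once. We adapt a construction from $N$-body scattering due to Graf \cite{Graf}.

\begin{lemma}\label{lem_body}
There are a compact subset $D$ of the closed unit ball of $E$ and a radius $\delta\in(0,1)$ such that $B\subset D$ and $D_j+B_j\subset D$ for all $j\in I$, where $D_j:=P_{V_j}D$.
\end{lemma}
\begin{proof}
Let $\mathcal L$ consist of $E$ and all intersections of the spaces $V_j$, $j\in I$. By compactness, there is $q\in(0,1)$ such that $|P_Vx|^2\le q|x|^2$ whenever $V,W\in\mathcal L$, $x\in W$, and $x\perp V\cap W$. Fix $0<\eps<1-q$, and put
\[
 D:=\{x\in E:\ |P_Vx|^2\le1-\eps^{\dim V}\ \ \forall V\in\mathcal L\}.
\]
This is a neighborhood of $0$ in $E$. Let $x\in D$, $t=P_{V_j}x$, $s\in B_j$, and $V\in\mathcal L$. If $V\subset V_j$, then $P_V(t+s)=P_Vx$. Otherwise $U=V\cap V_j$ has smaller dimension than $V$. Using $P_Ut=P_Ux$ and $|t|\le1$, we get
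\begin{align*}
 |P_Vt|^2=|P_Ut|^2+|P_V(t-P_Ut)|^2&\le(1-q)|P_Ut|^2+q|t|^2\\
 &\le1-(1-q)\eps^{\dim U}<1-\eps^{\dim V}.
\end{align*}
The gap does not depend on $x$. Hence $t+s\in D$ if $\delta$ is small.
\end{proof}

Every translate of a graph over $V_j$ meets $D+B'$ in a parameter set of measure at most $\meas(D_j)$. The planes parallel to $V_j$ inside $Z_j$ attain this bound.

We may assume $0\in\Omega$. Dilations do not change slopes. So we can shrink the bounded configurations below, together with $\delta$, until they lie in $\Omega$; the bounds $\sigma_j$ refer to the shrunken sets. To obtain problems that have solutions, we use the following fact \cite{Edel}: the points that have a nearest point in a given non-empty closed subset of a Hilbert space are dense.

\begin{theorem}\label{thm_nopw}
Suppose that \eqref{eq_P} fails, and let $\kappa_1,\dots,\kappa_m>0$ be arbitrary. Then there are $\sigma_j>0$ and $u_d\in L^2(\Omega)$ such that the problem with $f=u$ and $L=\frac12(u-u_d)^2$ has a global solution that satisfies \eqref{eq_pw} for no price.
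\end{theorem}
\begin{proof}
Take $I$ with \eqref{eq_E}, and take $D,\delta$ from Lemma~\ref{lem_body}. For $\rho\in(0,1)$, put $\theta=\rho\chi_{D+B'}$ and $\sigma_j=\rho\meas(D_j)$, $j\in I$. For $j\notin I$, choose $\sigma_j$ so large that the constraints are void. Then $\theta\in\cR$, and $\int_{Z_j}\theta\dx=\tau_j$ for $j\in I$.

For feasible $F$, the constraint with $\gamma=0$ gives $\alpha_F(z)\meas(B)\le\sigma_j\meas(B_j)$ for almost all $z$. We fix $\rho$ so small that this implies $\alpha_F\le\frac12$. Then Lemma~\ref{lem_rigid} yields a constant $C_0$ with
\[
 \meas(F\cap(B+B'))\le C_0\sum_{j\in I}\big(\tau_j-\meas(F\cap Z_j)\big).
\]
For $c:=\chi_{B+B'}+C_0\sum_{j\in I}\chi_{Z_j}$, this says $\int_Fc\dx\le C_0\sum_{j\in I}\tau_j$. Since $\theta=\rho$ on $B+B'$, we obtain
\begin{equation}\label{eq_gap}
 \sup_{F\text{ feasible}}\int_Fc\dx<\int_\Omega c\,\theta\dx .
\end{equation}
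This inequality is stable under small perturbations of $c$ in $L^1(\Omega)$. So there is $u_d$ close to $\sqrt{2c}$ in $L^2(\Omega)$ that has a nearest point $\bar u\in\cU$, and such that \eqref{eq_gap} holds with $c$ redefined as $u_d^2/2$.

The control $\bar u$ is a global solution, and $\bar\phi=0$. Suppose that \eqref{eq_pw} holds. Comparing with $u=0$ and $u=u_d(x)$, we find almost everywhere
\[
 (\psi-c)|\bar u|_0\le H[\bar u]-H[0]+\psi|\bar u|_0\le\min\{0,\psi-c\}\le(\psi-c)\theta .
\]
Integration and Lemma~\ref{lem_price}(a) give $\Lambda-\int_{\supp\bar u}c\dx\le\Lambda-\int c\,\theta\dx$. This contradicts \eqref{eq_gap}.
\end{proof}

For the integral form we need two feasible sets with the same active constraints. They come from the switching configurations of tomography, which go back to Lorentz \cite{Lor}.

\begin{theorem}\label{thm_noint}
Suppose that \eqref{eq_I} fails. For all sufficiently small $\kappa_1,\dots,\kappa_m>0$, there are $\sigma_j>0$ and $y_d,u_d\in L^2(\Omega)$ such that the problem with
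\[
 f=u,\qquad L=\tfrac12(y-y_d)^2+\tfrac12(u-u_d)^2
\]
has a global solution that violates \eqref{eq_int}.
\end{theorem}
\begin{proof}
Now \eqref{eq_E} holds with $I=\{1,\dots,m\}$ and $E=\R^d$, so $B'=\{0\}$. Take $D,\delta$ from Lemma~\ref{lem_body}. Put $I_j=\{i:V_i\subset V_j\}$, and note that $j\in I_j$. Choose $w_i\in V_i$, and set $x_K=\sum_{i\in K}w_i$ for $K\subset I$. We require that
\[
 |x_K-x_{K'}|\ge3\ \text{ if }K\ne K',\qquad|P_{V_j^\perp}(x_K-x_{K'})|\ge3\ \text{ if }K\triangle K'\not\subset I_j .
\]
Each of these expressions vanishes only on a proper subspace of $V_1\times\dots\times V_m$. So a large multiple of a generic choice has these properties. Define
\[
 F_0:=\bigcup_{\#K\text{ even}}(D+x_K),\qquad F_1:=\bigcup_{\#K\text{ odd}}(D+x_K),\qquad\sigma_j:=2^{\#I_j-1}\meas(D_j).
\]
Let $\kappa_j\diam(F_0\cup F_1)<1$. If a translate of a graph of the $j$-th system meets $D+x_K$ and $D+x_{K'}$, then $K\triangle K'\subset I_j$. Each class of this equivalence relation contains $2^{\#I_j-1}$ sets $K$ of either parity. Hence $F_0$ and $F_1$ satisfy all constraints. Since $x_K\in V_j$ for $K\subset I_j$, we also have $\meas(F_i\cap Z_j)=\tau_j$ for all $i,j$. Finally, $B\subset F_0\setminus F_1$. We now shrink the configuration into $\Omega$.

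On $\Omega$, put $c=\sum_j\chi_{Z_j}$ and
\[
 u_d=\sqrt{2c},\qquad v_i=\chi_{F_i}u_d\in\cU,\qquad v=\tfrac12(v_0+v_1),\qquad y_d=Sv .
\]
Let $J_0=\int_\Omega c\dx-\sum_j\tau_j$. For $u\in\cU$ with support $F$, we have
\begin{equation}\label{eq_split}
 J(u)=J_0+\tfrac12\|Su-y_d\|_2^2+\tfrac12\|u-\chi_Fu_d\|_2^2+\sum_j\big(\tau_j-\meas(F\cap Z_j)\big).
\end{equation}
Suppose that $J(u_n)\to J_0$ for some $u_n\in\cU$. Then the three non-negative terms in \eqref{eq_split} tend to zero. As $(u_n)$ is bounded and $S$ is injective, we get $u_n\rightharpoonup v$ and $|u_n|_0u_d\rightharpoonup v$. On $B$ we have $u_d=\sqrt{2m}$ and $v=u_d/2$. Hence $\alpha_{\supp u_n}(0)\to\frac12$, which contradicts Lemma~\ref{lem_rigid}. Thus $\inf_\cU J>J_0$. Since $\frac12\|v_i-u_d\|_2^2=J_0$, this can be written as
\begin{equation}\label{eq_gap2}
 \inf_\cU J>\tfrac12\|Sv-y_d\|_2^2+\tfrac14\|v_0-u_d\|_2^2+\tfrac14\|v_1-u_d\|_2^2 .
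\end{equation}
Keep $v_0$ and $v_1$ fixed. Both sides of \eqref{eq_gap2} are continuous in $(y_d,u_d)\in L^2(\Omega)^2$. We may therefore perturb this pair, preserving \eqref{eq_gap2}, so that it has a nearest point $(S\bar u,\bar u)$ in the closed set $\{(Su,u):u\in\cU\}$. Then $\bar u$ is a global solution. By \eqref{eq_adj} and convexity,
\[
 \int_\Omega\bar\phi(v-\bar u)\dx\le\tfrac12\|Sv-y_d\|_2^2-\tfrac12\|S\bar u-y_d\|_2^2 .
\]
If \eqref{eq_int} held for both $v_0$ and $v_1$, then averaging would give
\[
 \tfrac12\|\bar u-u_d\|_2^2\le\tfrac14\|v_0-u_d\|_2^2+\tfrac14\|v_1-u_d\|_2^2+\int_\Omega\bar\phi(v-\bar u)\dx .
\]
The last two inequalities contradict \eqref{eq_gap2}.
\end{proof}

Theorems~\ref{thm_int}, \ref{thm_pw}, \ref{thm_nopw}, and~\ref{thm_noint} combine to the following classification.

\begin{corollary}\label{cor_class}
Fix $\Omega$, $A$, and subspaces $V_j\ne\{0\}$ and $N_j\subset V_j^\perp$, $j=1,\dots,m$. Consider all problems with the Lipschitz systems $(V_j,N_j,\kappa_j,\sigma_j)$, where $\kappa_j,\sigma_j>0$ and $f,L$ satisfy Assumption~\ref{ass2}.
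\begin{enumerate}
\item The integral form \eqref{eq_int} holds at all local solutions of all these problems if and only if \eqref{eq_I} holds.
\item The pointwise form \eqref{eq_pw} holds with some price at all local solutions of all these problems if and only if \eqref{eq_P} holds.
\end{enumerate}
\end{corollary}

\begin{remark}
Take $V_1=N_2=\R e_1$ and $V_2=N_1=\R e_2$. For $d=2$, both forms can fail. For $d=3$, the integral form always holds, but it cannot always be turned into the pointwise form. By Lemma~\ref{lem_tube}(b) and mollification of $\gamma$, a Lipschitz system does not change if only $\gamma\in C^\infty$ are admitted. Hence the common modulus of continuity in the definition of smooth systems cannot be dropped.
\end{remark}

\end{document}
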